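\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\olnu}{\overline{\nu}}
\newcommand{\step}[1]{\par\medskip\noindent{\bf Step #1:}\ }

\begin{document}
\title{A product bound for the perpetual call\\ under two constraints on stopping}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how two constraints on the exercise time of a perpetual call interact.
The underlying is a geometric Brownian motion. The constraints are stationary, independent of each other, and independent of the underlying.
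When the option starts out of the money, each constraint leaves a fixed fraction of the unconstrained value, which we call its efficiency.
Suppose that one constraint is given by Poisson opportunities, by a two-state Markov regime, or by blackouts with Poisson arrivals and independent lengths of finite mean.
We prove that the efficiency of the two together is at most the product of their efficiencies.
The other constraint is arbitrary: it may be non-Markovian and may be announced in advance.
The bound follows from an operator inequality valid at every initial price.
For a two-state regime combined with Poisson opportunities, we determine all possible triples of efficiencies.
If the regime also affects the drift or the volatility, the bound fails for some rates and some choice of the open regime.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
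\section{Introduction}
The basic model of investment timing, due to McDonald and Siegel \cite{MS86}, is the optimal stopping problem
\begin{equation}\label{eq-intro}
v(x)=\sup_\tau\bbE\left[e^{-r\tau}(X_\tau-K)^+\,\big|\,X_0=x\right],
\end{equation}
where $X$ is a geometric Brownian motion, $r>0$ is the discount rate, and $K>0$ is the cost of the investment.
If investment is possible only on a random set $A$ of dates, the value drops to some $v_A(x)\leq v(x)$.
When $A$ is stationary and independent of $X$, the ratio
\[
\calE(A):=\frac{v_A(x)}{v(x)}
\]
is the same for all $x\leq K$. We call it the efficiency of $A$.

Two constraints have well-known explicit solutions.
Dupuis and Wang \cite{DW02} allowed stopping only at the arrival times of a Poisson process.
Nishihara \cite{N20} allowed it only while a two-state Markov chain is in a given regime.
Arai and Takenaka \cite{AT24} imposed both at once, solved the resulting problem, and recovered the two earlier solutions as limits.
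Their model raises the question of how the cost of two constraints is related to the cost of each.
If each constraint alone leaves 90\% of the value, do the two together leave more or less than 81\%?
Either answer is conceivable.
An investor who has waited for one constraint to lift may then be caught by the other.
On the other hand, an investor who has lowered her threshold because of one constraint is already partly protected against the other.

We show that the losses always compound. For constraints $A$ and $B$ that are stationary and independent of each other and of $X$, Theorem \ref{thm-main} gives
\begin{equation}\label{eq-product}
\calE(A\cap B)\leq\calE(A)\,\calE(B),
\end{equation}
provided that $B$ is a Poisson constraint, a two-state regime constraint, or the complement of a Poisson family of blackout periods.
Nothing further is assumed about $A$.
Thus either constraint of \cite{AT24} may be replaced by, for example, a non-Markovian regime, periodic dates with a uniform phase, or windows announced in advance.
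The theorem also gives a bound at every initial price. There is an explicit positive linear operator $T_B$ such that
\[
v_B=T_Bv\qquad\mbox{and}\qquad v_{A\cap B}\leq T_Bv_A\quad\mbox{for every such }A.
\]

For the regime and Poisson constraints, nothing more can be said in terms of the separate efficiencies:
given these, the joint efficiency can be any number strictly between $0$ and their product (Proposition \ref{prop-range}).
Independence from $X$ is also needed.
If the two regimes differ in drift or volatility, then (\ref{eq-product}) fails for some rates and some choice of the open regime (Proposition \ref{prop-rigid}),
and for suitable coefficients it fails by an arbitrarily large factor (Proposition \ref{prop-unbounded}).

Let us place these results among earlier work.
Poisson stopping has been developed for general diffusions and Markov processes by Lempa \cite{L12}, Hobson \cite{H21}, and Lange and Ralph \cite{LR26}.
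Menaldi and Robin \cite{MR16} and Saarinen and Taipale \cite{ST26} treated renewal opportunities.
Dekker et al.\ \cite{DLSV23} allowed general arrival processes and compared several of them numerically.
These papers study one stream of opportunities at a time.
Our identity $v_B=T_Bv$ is a consequence of known fluctuation theory, namely the formula for the perpetual call of Darling, Liggett and Taylor \cite{DLT72} and Mordecki \cite{M02}.
In the Poisson case it is a counterpart of the exit identities of Albrecher and Ivanovs \cite{AI17}.
Our blackout sets are the random cutouts of Mandelbrot \cite{M72} and Fitzsimmons, Fristedt and Shepp \cite{FFS85}.
The idea of dividing a regenerative set into many weak independent factors goes back to Kendall \cite{K68},
and intersections of independent regenerative sets were studied by Bertoin \cite{B99}.

We have not found (\ref{eq-product}) in the literature, even for the model of \cite{AT24}.
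For a general $A$ there is no formula for $v_A$ or $v_{A\cap B}$, and our proof does not identify an optimal rule.
We switch $B$ on gradually, one blackout at a time, as is customary for Poisson functionals \cite[Chapter 19]{LP17}.
The new ingredient is Lemma \ref{lem-delay}, which bounds the value that remains after a forced delay.
It removes the delay from the paths of $X$ and $B$ and absorbs it into a time shift of $A$.

Section 2 defines the constraints and the operators. Section 3 computes the values under the regenerative constraints.
Section 4 contains the main theorem and a numerical example.
Section 5 uses limiting cases to show that the bound is sharp and that independence is needed. Section 6 concludes.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries and problem formulation}
Let $W$ be a standard Brownian motion, and put
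\[
X_t=xZ_t,\qquad Z_t:=\exp\{(\mu-\sigma^2/2)t+\sigma W_t\}.
\]
We assume that $\sigma>0$, $r>0$ and $\delta:=r-\mu>0$. Discounted quantities are set to $0$ at time $\infty$.
The payoff $c(x-K')^+-I$ of \cite{AT24} reduces to $c(x-K)^+$ with $K=K'+I/c$, because a negative payoff is never accepted.
Write $\psi(\alpha):=\frac12\sigma^2\alpha(\alpha-1)+\mu\alpha$, so that $\bbE[Z_t^\alpha]=e^{\psi(\alpha)t}$, and let $\beta>1$ solve $\psi(\beta)=r$.
With $x^*:=\beta K/(\beta-1)$, the solution of (\ref{eq-intro}) is
\[
v(x)=(x^*-K)(x/x^*)^\beta\quad(x\leq x^*),\qquad v(x)=x-K\quad(x\geq x^*).
\]

A {\it constraint} is a random set $A=\{t\in\bbR\,|\,\theta_t\in O\}$, together with the process $\theta$ that defines it.
Here $\{\theta_t\}_{t\in\bbR}$ is a stationary c\`adl\`ag process in a Polish space, independent of $W$, and $O$ is a Borel set.
The investor's filtration is the usual augmentation of the one generated by $W$ and the whole past of $\theta$.
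Advance notice is covered by this definition, since $\theta_t$ may contain information about the future of $A$.
A $[0,\infty]$-valued stopping time $\tau$ is {\it admissible} if $\tau\in A$ a.s.\ on $\{\tau<\infty\}$, and
\[
v_A(x):=\sup_{\tau\ {\rm admissible}}\bbE\left[e^{-r\tau}(X_\tau-K)^+\right].
\]
Note that the initial state of $\theta$ is averaged over its stationary law.
When we call two constraints $A$ and $B$ independent, we mean that their processes and $W$ are mutually independent. The pair of processes then defines the constraint $A\cap B$.

Three examples play a special role.
\begin{itemize}
\item The {\it Poisson constraint} $P_\eta$ is the set of points of a Poisson process of rate $\eta>0$, observed as they arrive.
\item The {\it regime constraint} is $G=\{t\,|\,\theta_t=1\}$, where $\theta$ is a stationary Markov chain on $\{0,1\}$ that leaves state $i$ at rate $\lambda_i>0$. We put $\lambda:=\lambda_0+\lambda_1$.
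\item Let $\nu\neq0$ be a finite measure on $(0,\infty)$ with $m:=\int\xi\,\nu(d\xi)<\infty$, and let $N$ be a Poisson random measure on $\bbR\times(0,\infty)$ with intensity $ds\,\nu(d\xi)$.
An atom $(s,\xi)$ is revealed at time $s$ and forbids stopping during $[s,s+\xi)$.
The {\it blackout constraint} $B_\nu$ is the set of times covered by no such interval. We put $\olnu(t):=\nu((t,\infty))$ and $B_0:=\bbR$.
\end{itemize}
In the last example, $\theta_t$ can be taken to consist of the age and length of the latest blackout and the longest remaining duration of a current one.

We use three standard facts.
First, $e^{-rt}X_t$ is a nonnegative supermartingale in any filtration in which $W$ is a Brownian motion.
Second, a random element independent of $(\theta,W)$ is of no use to the investor, as we see by conditioning on it.
Third, every stopping time $\tau$ has a version that is a Borel functional of the paths and for which $\{\tau<u\}$ is determined by the paths up to time $u$, for every $u$.
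We always take such a version.

\begin{lem}\label{lem-basic}
For any constraint $A$, the function $v_A$ is nondecreasing and $1$-Lipschitz, and $0\leq v_A(x)\leq x$.
There is a constant $\calE(A)\in[0,1]$ such that $v_A(x)=\calE(A)v(x)$ for $0<x\leq K$.
\end{lem}

\begin{proof}
Admissibility does not depend on $x$, and $\bbE[e^{-r\tau}Z_\tau]\leq1$. This gives the first assertion.
Let $x\leq K$, and let $H$ be the time at which $X$ first hits $K$. Stopping before $H$ earns nothing.
Given the path of $W$ up to $H<\infty$, the pair $(\theta_{H+\cdot},W_{H+\cdot}-W_H)$ has the law of $(\theta,W)$.
Hence $v_A(x)=\bbE[e^{-rH}]v_A(K)=(x/K)^\beta v_A(K)$, and the same holds for $v$.
\end{proof}

Next, let $\Pi$ be a measure on $(0,\infty)$ with $\int(1\wedge\sqrt t)\,\Pi(dt)<\infty$.
Take the points $t_j$ of a Poisson process with intensity $e^{-rt}\Pi(dt)$ and independent copies $Z^j$ of $Z$, and set
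\[
Y_\Pi:=\prod_j\left(Z^j_{t_j}\wedge1\right)\in(0,1],\qquad d_\Pi:=\int e^{-rt}\bbE\left[(Z_t-1)^+\right]\Pi(dt)<\infty.
\]
For $f\geq0$, we define
\begin{equation}\label{eq-T}
T_\Pi f(x):=\exp\left\{-\int(1-e^{-rt})\,\Pi(dt)\right\}\bbE\left[f\left(xe^{d_\Pi}Y_\Pi\right)\right].
\end{equation}
These operators are linear and order preserving, and $T_\Pi T_{\Pi'}=T_{\Pi+\Pi'}$.
By the exponential formula for Poisson processes, $T_\Pi$ multiplies the function $x^\alpha$, $\alpha>0$, by $\exp\{-\int\ell_\alpha\,d\Pi\}$, where
\begin{equation}\label{eq-ell}
\ell_\alpha(t):=1-e^{-rt}\bbE\left[(Z_t\wedge1)^\alpha+\alpha(Z_t-1)^+\right].
\end{equation}
Since $\ell_1(t)=1-e^{-\delta t}\geq0$, the operator $T_\Pi$ does not increase the function $x$. Moreover,
\[
\ell_\beta(t)=1-\frac{\bbE[e^{-rt}v(x^*Z_t)]}{v(x^*)}
\]
is the relative loss of an unconstrained investor who is held up for a time $t$ at her threshold.
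As $e^{-rt}v(X_t)$ is a supermartingale, $\ell_\beta$ is nondecreasing. It is continuous, with $\ell_\beta(0)=0$ and $\ell_\beta(\infty)=1$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Regenerative constraints}
Each of $P_\eta$, $G$, $G\cap P_\eta$ and $B_\nu$ starts afresh at every admissible stopping time, so that its value can be computed by fluctuation theory.
We need two known results.
Let $L$ be a L\'evy process, let $q>0$, and let $M$ be the supremum of $L$ up to an independent exponential time of rate $q$.
The Wiener--Hopf factorization \cite[Theorem VI.5]{B96} gives, in $[0,\infty]$,
\begin{equation}\label{eq-WH}
\log\bbE[e^{\alpha M}]=\int_0^\infty e^{-qu}\,\bbE\left[e^{\alpha L_u^+}-1\right]\frac{du}{u},\qquad\alpha>0.
\end{equation}
If $\bbE[e^{L_1}]<e^q$, then \cite[Theorem 1]{M02} states that $\bbE[e^M]<\infty$ and
\begin{equation}\label{eq-Mordecki}
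\sup_\tau\bbE\left[e^{-q\tau}(xe^{L_\tau}-K)^+\right]=\bbE\left[\left(\frac{xe^M}{\bbE[e^M]}-K\right)^+\right].
\end{equation}
As usual for a Markovian problem, the left-hand side is the same in every filtration in which $L$ is a L\'evy process.

Let $b_-<b_+$ be the roots of $(b-\eta)(b-\lambda_0)=\lambda_1b$. They satisfy
\begin{equation}\label{eq-b}
b_+b_-=\eta\lambda_0,\qquad b_++b_-=\eta+\lambda,\qquad0<b_-<\eta\wedge\lambda_0\leq\eta\vee\lambda_0<b_+.
\end{equation}
For $\varepsilon\in[0,1]$ and $t>0$, consider only those blackouts of $B_{\varepsilon\nu}$ that begin after time $0$, and let $D^\varepsilon_t$ be the first time in $[t,\infty)$ that they do not cover.
The measure
\begin{equation}\label{eq-Gamma}
\Gamma_\varepsilon(du):=\int_0^\infty\olnu(t)\,\bbP(D^\varepsilon_t\in du)\,dt
\end{equation}
has total mass $m$. We attach to the four constraints the measures
\begin{equation}\label{eq-Pi}
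\left\{\begin{array}{ll}
\Pi_{P_\eta}(dt):=e^{-\eta t}\,\dfrac{dt}{t}, & \Pi_G(dt):=(e^{-\lambda_0t}-e^{-\lambda t})\,\dfrac{dt}{t},\\[3mm]
\Pi_{G\cap P_\eta}(dt):=(e^{-b_+t}+e^{-b_-t}-e^{-\lambda t})\,\dfrac{dt}{t},\quad & \Pi_{B_\nu}:=\displaystyle\int_0^1\Gamma_\varepsilon\,d\varepsilon,
\end{array}\right.
\end{equation}
and abbreviate $T_{\Pi_C}$ to $T_C$.

\begin{prop}\label{prop-regen}
Let $C$ be one of $P_\eta$, $G$, $G\cap P_\eta$ and $B_\nu$, where $G$ and $P_\eta$ are independent, and let $R:=\min(C\cap[0,\infty))$. Then
\begin{equation}\label{eq-R}
\bbE[e^{-qR}]=\exp\left\{-\int(1-e^{-qt})\,\Pi_C(dt)\right\},\qquad q>0.
\end{equation}
Moreover, $v_C=T_Cv$ on $(0,\infty)$, and $\calE(C)=\exp\{-\int\ell_\beta\,d\Pi_C\}$.
\end{prop}

\begin{proof}
In each case $(C-R)\cap[0,\infty)$ is the range of a subordinator $S$.
For $G$ and $B_\nu$, the open periods are exponential and the closed periods are i.i.d., and $S$ is the right-continuous inverse of the time spent in $C$ after $R$.
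For $P_\eta$ and $G\cap P_\eta$, the points form a renewal sequence, and we obtain $S$ by running through it with an auxiliary Poisson clock of rate $1$.
Let $\Phi$ be the Laplace exponent of $S$. The formula for the stationary delay in renewal theory reads
\begin{equation}\label{eq-delay}
\bbE[e^{-qR}]=\frac{\Phi(q)}{q\,\Phi'(0)}.
\end{equation}

\step{1} We prove (\ref{eq-R}). For the first three constraints, conditioning on the first jump shows that $\bbE[e^{-qR}]$ equals
\[
\frac{\eta}{q+\eta},\qquad\frac{\lambda_0(q+\lambda)}{\lambda(q+\lambda_0)},\qquad\frac{b_+b_-(q+\lambda)}{\lambda(q+b_+)(q+b_-)},
\]
respectively, and Frullani's integral gives (\ref{eq-R}).

For $B_{\varepsilon\nu}$, put $\Lambda(u):=\int_0^u\olnu(t)dt$.
The blackouts that begin after time $0$ leave $u$ uncovered with probability $p_\varepsilon(u)=e^{-\varepsilon\Lambda(u)}$. Therefore
\begin{equation}\label{eq-Phi}
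\frac1{\Phi(q)}=\int_0^\infty e^{-qu}p_\varepsilon(u)\,du,\qquad\frac1{\Phi'(0)}=e^{-\varepsilon m}.
\end{equation}
Regeneration at $D^\varepsilon_t$ gives $\int_t^\infty e^{-qu}p_\varepsilon(u)du=\bbE[e^{-qD^\varepsilon_t}]\int_0^\infty e^{-qu}p_\varepsilon(u)du$.
Integrating against $\olnu(t)dt$, we obtain
\begin{equation}\label{eq-Gamma-LT}
\int(1-e^{-qu})\,\Gamma_\varepsilon(du)=m-\frac{\int_0^\infty e^{-qu}p_\varepsilon(u)\Lambda(u)\,du}{\int_0^\infty e^{-qu}p_\varepsilon(u)\,du}.
\end{equation}
By (\ref{eq-delay}) and (\ref{eq-Phi}), the right-hand side is the derivative in $\varepsilon$ of $-\log\bbE[e^{-qR}]$, and $R=0$ when $\varepsilon=0$.
Integration over $\varepsilon\in[0,1]$ gives (\ref{eq-R}).

\step{2} Put $L_u:=\log(X_{R+S_u}/X_R)$.
The pair $(S,L)$ is a L\'evy process in the time-changed filtration, and choosing an admissible time amounts to choosing a stopping time for this pair.
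Change the measure by the martingale $e^{-rS_u+\Phi(r)u}$.
Then $L$ remains a L\'evy process, the discount factor becomes $e^{-\Phi(r)u}$, and $e^{L_1}$ has mean $e^{\Phi(r)-\Phi(\delta)}<e^{\Phi(r)}$.
Thus (\ref{eq-Mordecki}) applies with $q=\Phi(r)$. Taking the corresponding $M$ independent of $(R,Z)$, we have
\begin{equation}\label{eq-vC}
v_C(x)=\bbE\left[e^{-rR}\left(\frac{xZ_Re^M}{\bbE[e^M]}-K\right)^+\right].
\end{equation}
Define $U(dt):=\int_0^\infty\bbP(S_u\in dt)\,du/u$ on $(0,\infty)$. Undoing the change of measure in (\ref{eq-WH}), we get
\begin{equation}\label{eq-M}
\log\bbE[e^{\alpha M}]=\int e^{-rt}\,\bbE\left[(Z_t\vee1)^\alpha-1\right]U(dt).
\end{equation}
For $0<q'<q$, Frullani's integral gives $\int(e^{-q't}-e^{-qt})U(dt)=\log(\Phi(q)/\Phi(q'))$.
By (\ref{eq-R}) and (\ref{eq-delay}), the same integral against $U+\Pi_C$ equals $\log(q/q')$. Hence
\begin{equation}\label{eq-U}
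U(dt)+\Pi_C(dt)=\frac{dt}{t}.
\end{equation}
Formulas (\ref{eq-vC}) and (\ref{eq-M}) also hold for $v$ itself, with $R=0$ and $U(dt)=dt/t$.

\step{3} For $1<\alpha<\beta$, write $\widehat f(\alpha):=\int_0^\infty x^{-\alpha-1}f(x)dx$ and
\[
j_\alpha(t):=e^{-rt}\,\bbE\left[(Z_t\vee1)^\alpha-1-\alpha(Z_t-1)^+\right]\geq0.
\]
The function $j_\alpha$ is integrable against $dt/t$.
The transform of $x\mapsto(xy-K)^+$ is $y^\alpha K^{1-\alpha}/(\alpha(\alpha-1))$, so (\ref{eq-R}), (\ref{eq-vC}) and (\ref{eq-M}) give
\[
\widehat{v_C}(\alpha)=\frac{K^{1-\alpha}}{\alpha(\alpha-1)}\exp\left\{\int j_\alpha\,dU-\int\left(1-e^{-rt}\bbE[Z_t^\alpha]\right)\Pi_C(dt)\right\}.
\]
Now $j_\alpha(t)+1-e^{-rt}\bbE[Z_t^\alpha]=\ell_\alpha(t)$. By (\ref{eq-U}), therefore,
\[
\widehat{v_C}(\alpha)=\widehat v(\alpha)\exp\left\{-\int\ell_\alpha\,d\Pi_C\right\}=\widehat{T_Cv}(\alpha).
\]
Both $v_C$ and $T_Cv$ are continuous, so they coincide by uniqueness of Mellin transforms.
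For small $x$, the definition (\ref{eq-T}) evaluates $v$ only where it is a multiple of $x^\beta$. This gives the formula for $\calE(C)$.
\end{proof}

\begin{rem}\label{rem-explicit}\upshape
Let $k>\beta$ and $-\gamma<0$ be the roots of $\psi=r+\eta$.
Up to an exponential time of rate $r+\eta$, the suprema of $\log Z$ and $-\log Z$ are exponential with rates $k$ and $\gamma$.
Hence (\ref{eq-WH}) identifies the operator of the Poisson constraint as
\[
T_{P_\eta}f(x)=\frac{\eta}{r+\eta}\int_0^1f\left(\frac{kxy}{k-1}\right)\gamma y^{\gamma-1}dy.
\]
Using $r+\eta=\frac12\sigma^2k\gamma$, $\eta=\frac12\sigma^2(k-\beta)(\gamma+\beta)$ and (\ref{eq-Pi}), we obtain
\begin{equation}\label{eq-phi}
\calE(P_\eta)=\varphi(\eta):=\frac{1-\beta/k}{(1-1/k)^\beta},\qquad
\calE(G)=\frac{\varphi(\lambda_0)}{\varphi(\lambda)},\qquad
\calE(G\cap P_\eta)=\frac{\varphi(b_+)\varphi(b_-)}{\varphi(\lambda)}.
\end{equation}
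\end{rem}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The product bound}
By Proposition \ref{prop-regen}, the operator $T_B$ describes exactly what $B$ does to an otherwise unconstrained investor.
We now show that $B$ does at least as much harm to an investor who already faces another constraint.

\begin{thm}\label{thm-main}
Let $A$ be any constraint, and let $B$ be a Poisson, regime or blackout constraint independent of $A$. Then
\begin{equation}\label{eq-main}
v_{A\cap B}(x)\leq T_Bv_A(x),\qquad x>0,
\end{equation}
with equality when $A=\bbR$. In particular, $\calE(A\cap B)\leq\calE(A)\calE(B)$, that is,
\[
v_{A\cap B}(x)\,v(x)\leq v_A(x)\,v_B(x),\qquad0<x\leq K.
\]
\end{thm}

\begin{proof}
Steps 1--3 treat $B=B_\nu$. Put $w_\varepsilon:=v_{A\cap B_{\varepsilon\nu}}$ for $\varepsilon\in[0,1]$.
We first show that, for all sufficiently small $h>0$,
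\begin{equation}\label{eq-onestep}
w_{\varepsilon+h}(x)\leq T_{h\Gamma_\varepsilon}w_\varepsilon(x)+Cxh^{3/2},\qquad x>0,\quad0\leq\varepsilon\leq1-h.
\end{equation}
In this proof, $C$ denotes constants that depend only on $\nu$ and $\delta$.

Fix $x$ and $\varepsilon$. Let $\omega=(\theta,W,N)$, where $\theta$ defines $A$ and $N$ defines $B_{\varepsilon\nu}$.
Unless stated otherwise, admissibility refers to $A\cap B_{\varepsilon\nu}$. We write
\[
g_\tau:=e^{-r\tau}(X_\tau-K),\qquad J(\tau):=\bbE[g_\tau],\qquad a(\tau):=\bbE[e^{-r\tau}X_\tau].
\]
An admissible $\tau$ can also be used from the initial price $xz$. Hence
\begin{equation}\label{eq-line}
J(\tau)+(z-1)a(\tau)\leq w_\varepsilon(xz),\qquad z>0.
\end{equation}

\step{1} We isolate one additional blackout.
Realize $B_{(\varepsilon+h)\nu}$ through $N+N'$, where $N'$ is independent of $\omega$ and has intensity $h\,ds\,\nu(d\xi)$.
Let $\rho=\rho(\omega,N')$ be admissible for $A\cap B_{(\varepsilon+h)\nu}$, with $X_\rho\geq K$ on $\{\rho<\infty\}$.
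The supremum of $J(\rho)$ over such $\rho$ is $w_{\varepsilon+h}(x)$.

Only the atoms in $\calD:=\{(s,\xi)\,|\,s+\xi>0\}$ cover nonnegative times.
Let $n(s)$ be the $ds\,\nu(d\xi)$-measure of the part of $\calD$ with starting time before $s$. Then $n(s)\leq m+\olnu(0)s^+$.
The earliest atom of $N'$ in $\calD$ has the law $he^{-hn(s)}ds\,\nu(d\xi)$ on $\calD$.
Given that this atom is $(s,\xi)$, we may take the other atoms of $N'$ to be those atoms of an independent copy $N''$ that lie outside $\calD$ or start after $s$.
Let $\rho^{s,\xi}$ be $\rho$ evaluated at this configuration, and let $\tau$ be $\rho$ evaluated at the restriction of $N''$ to the complement of $\calD$.

The two configurations agree before time $s$. Hence $\{\tau<s\}=\{\rho^{s,\xi}<s\}$, and $\tau=\rho^{s,\xi}$ on this event.
For almost every $(s,\xi)$, the time $\rho^{s,\xi}$ is admissible, has $g_{\rho^{s,\xi}}\geq0$, and avoids $[s,s+\xi)$, almost surely. In particular,
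\begin{equation}\label{eq-after}
\rho^{s,\xi}\geq s+\xi\quad\mbox{a.s.\ on }\{\tau\geq s\}.
\end{equation}
Letting $s\to\infty$ through such values shows that $\tau$ is admissible and that $g_\tau\geq0$.
From now on we condition on $N''$. The final bound will not depend on it.

Put $\Delta(s,\xi):=\bbE[(g_{\rho^{s,\xi}}-g_\tau){\bf 1}_{\{\tau\geq s\}}]$.
On $\{\tau\geq s\}$ both payoffs are nonnegative and are collected no earlier than $s^+$, so each contributes at most $xe^{-\delta s^+}$ by optional sampling.
Since $1-e^{-hn(s)}\leq hn(s)$, we get
\begin{equation}\label{eq-expand}
J(\rho)=J(\tau)+h\int_\calD e^{-hn(s)}\Delta(s,\xi)\,ds\,\nu(d\xi)\leq J(\tau)+h\int_\calD\Delta(s,\xi)\,ds\,\nu(d\xi)+Cxh^2.
\end{equation}

\step{2} Split $\Delta=\Delta_1+\Delta_2$ according to the events $\{\tau\geq s+\xi\}$ and $\{s\leq\tau<s+\xi\}$.

By (\ref{eq-after}), the time equal to $\rho^{s,\xi}$ on $\{\tau\geq s+\xi\}$ and to $\tau$ elsewhere is an admissible stopping time.
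Thus $\Delta_1\leq w_\varepsilon(x)-J(\tau)$.
We use this bound for $s<h^{-1/2}$, and the bound $xe^{-\delta s}$ for larger $s$. With $\kappa:=hn(h^{-1/2})\leq C\sqrt h$, this gives
\begin{equation}\label{eq-Delta1}
h\int_\calD\Delta_1\,ds\,\nu(d\xi)\leq\kappa\left(w_\varepsilon(x)-J(\tau)\right)+Cxh^{3/2}.
\end{equation}

In $\Delta_2$ the additional blackout covers $\tau$, and we take its remaining length $t=s+\xi-\tau\in(0,\xi]$ as the variable of integration.
Put $\rho_{t,\xi}:=\rho^{\tau+t-\xi,\xi}$ on $\{\tau<\infty\}$, and $\rho_{t,\xi}:=\infty$ otherwise. Fubini's theorem gives
\[
\int_\calD\Delta_2\,ds\,\nu(d\xi)=\int\nu(d\xi)\int_0^\xi\left(J(\rho_{t,\xi})-J(\tau)\right)dt.
\]
It also shows, for almost every $(t,\xi)$, that a.s.\ $\rho_{t,\xi}\geq\tau+t$ and $\rho_{t,\xi}\in(A\cap B_{\varepsilon\nu})\cup\{\infty\}$.
Moreover, $\rho_{t,\xi}$ is a stopping time. Indeed, $\{\rho_{t,\xi}<u\}\subset\{\tau<u\}$ a.s., and the indicator of $\{\rho^{s,\xi}<u\}$ is a Borel function of $(s,\xi)$ and the paths up to time $u$.
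We may therefore apply Lemma \ref{lem-delay} below to $\tau$ and $\rho_{t,\xi}$. In view of (\ref{eq-Gamma}), it gives
\begin{equation}\label{eq-Delta2}
\int_\calD\Delta_2\,ds\,\nu(d\xi)\leq\calK w_\varepsilon(x)+d\,a(\tau)-mJ(\tau),
\end{equation}
where $d:=d_{\Gamma_\varepsilon}\leq m$ and $\calK f(x):=\int e^{-ru}\bbE[f(x(Z_u\wedge1))]\,\Gamma_\varepsilon(du)$.

Let $c:=1-\kappa-hm$, which is positive for small $h$. Combining (\ref{eq-expand})--(\ref{eq-Delta2}), we have
\[
J(\rho)\leq cJ(\tau)+hd\,a(\tau)+\kappa w_\varepsilon(x)+h\calK w_\varepsilon(x)+Cxh^{3/2}.
\]
By (\ref{eq-line}) and the Lipschitz property of $w_\varepsilon$,
\[
cJ(\tau)+hd\,a(\tau)\leq c\,w_\varepsilon\left(x(1+hd/c)\right)\leq c\,w_\varepsilon(x(1+hd))+xhd(1-c).
\]
Since $1-c\leq C\sqrt h$ and $w_\varepsilon$ is nondecreasing, it follows that
\begin{equation}\label{eq-Euler}
w_{\varepsilon+h}(x)\leq(1-hm)\,w_\varepsilon(x(1+hd))+h\calK w_\varepsilon(x)+Cxh^{3/2}.
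\end{equation}
On the other hand, expanding (\ref{eq-T}) according to the number of Poisson points gives
\[
T_{h\Gamma_\varepsilon}w_\varepsilon(x)=e^{-hm}\sum_{j\geq0}\frac{h^j}{j!}\calK^jw_\varepsilon(xe^{hd})
\geq(1-hm)\left\{w_\varepsilon(x(1+hd))+h\calK w_\varepsilon(x)\right\}.
\]
As $\calK w_\varepsilon(x)\leq mx$, the estimate (\ref{eq-Euler}) implies (\ref{eq-onestep}).

\step{3} Take $h=1/n$ for a large integer $n$, and iterate (\ref{eq-onestep}) starting from $w_0=v_A$.
The operators preserve order and do not increase the function $x$, so
\[
v_{A\cap B_\nu}(x)\leq T_{\Pi_n}v_A(x)+\frac{Cx}{\sqrt n},\qquad\Pi_n:=\frac1n\sum_{j=0}^{n-1}\Gamma_{j/n}.
\]
All these measures have mass $m$, and (\ref{eq-Gamma-LT}) is continuous in $\varepsilon$. Hence $\Pi_n\to\Pi_{B_\nu}$ weakly.
The constants in (\ref{eq-T}) then converge, and so do the moments of the bounded variables $Y_{\Pi_n}$.
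Since $v_A$ is continuous, letting $n\to\infty$ proves (\ref{eq-main}) for $B=B_\nu$.

\step{4} For $B=G$, choose $\nu$ with the decreasing tail
\[
\olnu(t)=\frac{\lambda\lambda_1}{\lambda_0e^{\lambda t}+\lambda_1}.
\]
Then $e^{-\Lambda(u)}=(\lambda_0+\lambda_1e^{-\lambda u})/\lambda$, and (\ref{eq-Phi}) gives $\Phi(q)=q+\lambda_1q/(q+\lambda_0)$.
So the open and closed periods of $B_\nu$ are independent and exponential with rates $\lambda_1$ and $\lambda_0$, and the indicator of $B_\nu$ is a copy of the regime chain.
An investor who sees the blackouts also sees this chain, whence $v_{A\cap G}\leq v_{A\cap B_\nu}$.
Since $\Pi_G=\Pi_{B_\nu}$ by (\ref{eq-R}), we obtain (\ref{eq-main}) for $B=G$.

For $B=P_\eta$, let $G_n$ be a regime constraint with $\lambda_0=\eta$ and $\lambda_1=n$, and let $P'$ be an independent Poisson process of rate $\eta$.
Consider the entrance times of $G_n$ together with the points of $P'\cap G_n$.
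This point process has intensity $\eta$ in both regimes, so it is a Poisson process, and it is contained in $G_n$.
Conditioning on $P'$, we obtain $v_{A\cap P_\eta}\leq v_{A\cap G_n}\leq T_{G_n}v_A$.
By (\ref{eq-Pi}), $\Pi_{G_n}$ increases to $\Pi_{P_\eta}$. As in Step 3, it follows that $T_{G_n}v_A\to T_{P_\eta}v_A$, which proves (\ref{eq-main}) for $B=P_\eta$.

\step{5} The case of equality is Proposition \ref{prop-regen}.
For small $x$, the definition (\ref{eq-T}) evaluates $v_A$ only on $(0,K]$, so
\[
\calE(A\cap B)v(x)\leq T_Bv_A(x)=\calE(A)T_Bv(x)=\calE(A)\calE(B)v(x).
\]
Lemma \ref{lem-basic} now gives the last assertion.
\end{proof}

It remains to prove the estimate used in Step 2. We keep the notation of that step.

\begin{lem}\label{lem-delay}
Let $t>0$, and let $\tau$ and $\rho$ be admissible for $A\cap B_{\varepsilon\nu}$ with $\rho\geq\tau+t$.
Let $D$ have the law of $D^\varepsilon_t$ and be independent of $Z$. Then
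\[
J(\rho)\leq\bbE\left[e^{-rD}\left\{w_\varepsilon\left(x(Z_D\wedge1)\right)+(Z_D-1)^+a(\tau)\right\}\right].
\]
\end{lem}

\begin{proof}
Let $(W^\circ,N^\circ)$ be a copy of $(W,N)$ on the positive time axis, independent of $\omega$.
Let $D$ be the first time in $[t,\infty)$ not covered by $N^\circ$, and let $\zeta$ be the value at time $D$ of the copy of $Z$ driven by $W^\circ$.

We form $\widehat\omega=(\theta,\widehat W,\widehat N)$ by inserting a piece of length $D$ at time $\tau$.
Up to time $\tau$, the pair $(\widehat W,\widehat N)$ coincides with $(W,N)$.
On $(\tau,\tau+D]$ it has the increments of $(W^\circ,N^\circ)$ on $(0,D]$.
After $\tau+D$ it has the increments of $(W,N)$ after $\tau$.
The path of $\theta$ is left as it is, and nothing is changed if $\tau=\infty$.

Apply the strong Markov property of $(W^\circ,N^\circ)$ at $D$, and that of $(W,N)$ at $\tau$ in the filtration in which all of $\theta$ is known from the start.
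Given $\theta$ and the paths up to $\tau$, the continuations of $(\widehat W,\widehat N)$ and $(W,N)$ then have the same law.
Hence $(\widehat\omega,\tau)$ has the same law as $(\omega,\tau)$.
We may thus compute $J(\rho)$ from $\widehat\rho:=\rho(\widehat\omega)$ and the price $\widehat X$ driven by $\widehat W$.
Moreover, a.s.\ $\widehat\rho\geq\tau+t$, and $\widehat\rho$ is not covered by $\widehat N$.
The inserted blackouts cover $[\tau+t,\tau+D)$, so
\[
\widetilde\rho:=\widehat\rho-D\geq\tau.
\]
Since $\tau$ is admissible, every blackout of $N$ that begins by time $\tau$ has ended by then.
The later ones reappear in $\widehat N$, shifted by $D$. Hence, on $\{\widetilde\rho<\infty\}$,
\begin{equation}\label{eq-shift}
\theta_{\widetilde\rho+D}\in O,\qquad\widetilde\rho\mbox{ is not covered by }N,\qquad\widehat X_{\widehat\rho}=\zeta X_{\widetilde\rho}.
\end{equation}

Now condition on $(W^\circ,N^\circ)$, so that $D$ and $\zeta$ are constants. Up to a null set,
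\[
\{\widetilde\rho<u\}=\{\tau<u\}\cap\{\rho(\widehat\omega)<u+D\}.
\]
This event is determined by $\theta$ up to time $u+D$ and by $(W,N)$ up to time $u$.
By (\ref{eq-shift}), $\widetilde\rho$ is therefore an admissible stopping time for $(\theta_{D+\cdot},W,N)$.
By stationarity and independence, this triple has the law of $\omega$.
Let $J^\circ$ and $a^\circ$ be the conditional values of $J(\widetilde\rho)$ and $a(\widetilde\rho)$. Then (\ref{eq-line}) yields
\[
J^\circ+\left((\zeta\wedge1)-1\right)a^\circ\leq w_\varepsilon(x(\zeta\wedge1)).
\]
The time $\tau$ is also a stopping time for the shifted triple, and $\tau\leq\widetilde\rho$. So $a^\circ\leq a(\tau)$ by optional sampling.
Finally, (\ref{eq-shift}) gives
\[
J(\rho)=\bbE\left[e^{-rD}\left\{J^\circ+(\zeta-1)a^\circ\right\}\right]
\leq\bbE\left[e^{-rD}\left\{w_\varepsilon(x(\zeta\wedge1))+(\zeta-1)^+a(\tau)\right\}\right].\qedhere
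\]
\end{proof}

By induction, $\calE(A\cap B_1\cap\dots\cap B_n)\leq\calE(A)\calE(B_1)\cdots\calE(B_n)$ for mutually independent constraints, provided that each $B_j$ is a Poisson, regime or blackout constraint.

The gap in the product bound can be large at moderate rates.
Take $r=0.08$, $\mu=0.02$ and $\sigma=0.2$, so that $\beta=2$ and $\varphi(\eta)=1-(\sqrt{4+50\eta}-1)^{-2}$.
For $\eta=\lambda_0=0.24$ and $\lambda_1=0.96$, formula (\ref{eq-phi}) gives
\[
\calE(P_\eta)=\frac89,\qquad\calE(G)=\frac{49}{54},\qquad\calE(G\cap P_\eta)\approx0.533.
\]
Separately the constraints cost about 11\% and 9\% of the value. Together they cost about 47\%.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Asymptotic behaviors}
We return to the two constraints of \cite{AT24} and use limits in the parameters to see how far Theorem \ref{thm-main} can be improved.

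\subsection{Slow and fast switching}
Slow switching makes the product bound asymptotically exact. Fast switching shows that there is no corresponding lower bound.

\begin{prop}\label{prop-range}
Fix $r$, $\mu$ and $\sigma$. As $\lambda_0$, $\lambda_1$ and $\eta$ range over $(0,\infty)$, the triple $(\calE(G),\calE(P_\eta),\calE(G\cap P_\eta))$ ranges over exactly
\[
\{(e_1,e_2,e_3)\in(0,1)^3\,|\,e_3<e_1e_2\}.
\]
\end{prop}

\begin{proof}
By Proposition \ref{prop-regen}, the function $f(y):=\log\varphi(e^y)$ has derivative
\[
f'(y)=\int_0^\infty e^{-u}\ell_\beta(ue^{-y})\,du\in(0,1).
\]
This is strictly decreasing, because $\ell_\beta$ is continuous and nondecreasing from $0$ to $1$.
By (\ref{eq-phi}), $\varphi$ is an increasing bijection from $(0,\infty)$ onto $(0,1)$, and
\begin{equation}\label{eq-ratio}
\frac{\calE(G\cap P_\eta)}{\calE(G)\calE(P_\eta)}=\frac{\varphi(b_+)\varphi(b_-)}{\varphi(\eta)\varphi(\lambda_0)}.
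\end{equation}
Strict concavity of $f$ and (\ref{eq-b}) show that this ratio lies in $(0,1)$. So every triple belongs to the stated set.

Conversely, fix $e_1,e_2\in(0,1)$. For $\lambda>0$, put $\eta:=\varphi^{-1}(e_2)$ and $\lambda_0:=\varphi^{-1}(e_1\varphi(\lambda))\in(0,\lambda)$.
Then $\calE(G)=e_1$ and $\calE(P_\eta)=e_2$, and (\ref{eq-ratio}) is continuous in $\lambda$.
As $\lambda\to0$, we have $\lambda_0/b_-=b_+/\eta\to1$. Since $f$ is $1$-Lipschitz, (\ref{eq-ratio}) tends to $1$.
As $\lambda\to\infty$, we have $\lambda_0\to\varphi^{-1}(e_1)$, $b_+\to\infty$ and $b_-\to0$, so (\ref{eq-ratio}) tends to $0$.
Every value in between is attained.
\end{proof}

\subsection{Regime-dependent cash flow}
In the general model of \cite{AT24}, the regime also drives the cash flow:
\[
dX_t=X_t(\mu_{\theta_t}dt+\sigma_{\theta_t}dW_t),\qquad\sigma_0,\sigma_1>0,\quad r>\mu_0\vee\mu_1\vee0.
\]
We keep $\theta$ stationary and observable. Note that $e^{-rt}X_t$ is still a supermartingale.
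Let $V$, $V_G$, $V_P$ and $V_{G\cap P}$ be the values under no constraint, the regime constraint, the Poisson constraint, and both.
The product bound would say that
\[
Q(x):=\frac{V_{G\cap P}(x)\,V(x)}{V_G(x)\,V_P(x)}\leq1,\qquad0<x\leq K.
\]

\begin{prop}\label{prop-rigid}
Fix $r$, $x\in(0,K]$, $(\mu_0,\sigma_0)$ and $(\mu_1,\sigma_1)$.
Then $Q(x)\leq1$ holds for all $\lambda_0,\lambda_1,\eta>0$ and for both choices of the open regime if and only if $(\mu_0,\sigma_0)=(\mu_1,\sigma_1)$.
\end{prop}

\begin{proof}
Sufficiency follows from Theorem \ref{thm-main}.
For necessity, let $v^i$ and $\varphi_i$ be the functions $v$ and $\varphi$ for the coefficients $(\mu_i,\sigma_i)$, and take $\lambda_0=\lambda_1=\varepsilon$.
Until the first switch, the model agrees with the one frozen in its initial regime $i$.
In either model, stopping at or after that time contributes at most $x\varepsilon/(\varepsilon+r-\mu_i)$.
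So, if regime $1$ is open and $\varepsilon\to0$, the four values at $x$ satisfy
\[
V\to\frac{v^0+v^1}2,\qquad V_G\to\frac{v^1}2,\qquad V_P\to\frac{\varphi_0(\eta)v^0+\varphi_1(\eta)v^1}2,\qquad V_{G\cap P}\to\frac{\varphi_1(\eta)v^1}2.
\]
Thus $Q(x)\leq1$ forces $\varphi_1(\eta)\leq\varphi_0(\eta)$. Exchanging the regimes, we get $\varphi_0=\varphi_1$ on $(0,\infty)$.

It remains to see that $\varphi$ determines $(\mu,\sigma)$.
Put $y_\alpha:=\psi'(\alpha)/(\sigma\sqrt2)$, so that $y_\alpha^2=\psi(\alpha)+y_0^2$ and $y_0<y_1<y_\beta$.
Differentiating (\ref{eq-phi}) gives, for a constant $c>0$,
\[
\frac{\varphi(\eta)}{\varphi'(\eta)}=\frac{\psi'(k)\,k(k-1)(k-\beta)}{\beta(\beta-1)}=c\,y(y-y_0)(y-y_1)(y-y_\beta),\qquad y:=y_k=\sqrt{\eta+y_\beta^2}.
\]
This quartic is not even in $y$. Otherwise $y_0=-y_\beta$, whereas $y_\beta^2-y_0^2=r>0$.
Hence $\varphi/\varphi'$ has exactly one finite branch point, $\eta=-y_\beta^2$.
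So $\varphi$ determines $y_\beta^2$, then the quartic, and then $y_0$ and $y_1$.
Finally, $\sigma=\sqrt2(y_1-y_0)$ and $\mu=y_1^2-y_0^2$.
\end{proof}

No constant can replace $1$ in the bound for this model.

\begin{prop}\label{prop-unbounded}
For fixed $x>0$, $r$, $\mu_1$, $\sigma_1$, $\lambda_0$, $\lambda_1$ and $\eta$,
\[
\liminf_{\mu_0\to-\infty}\ \liminf_{\sigma_0\to\infty}\ Q(x)\geq\frac{\lambda_1}{\lambda_0}.
\]
\end{prop}

\begin{proof}
Let $\widetilde v$ be the unconstrained value for the coefficients $(\mu_0,\sigma_0)$ and the discount rate $r+\lambda_0$.
Stopping only during an initial stay in regime $0$ shows that $V(x)\geq(\lambda_1/\lambda)\widetilde v(x)$.
As $\sigma_0\to\infty$, the exponent $\beta$ of $\widetilde v$ decreases to $1$, so $\widetilde v(x)\to x$.

Let $H:=\inf\{t\geq0\,|\,\theta_t=0\}$, and let $V^-$ be the value when stopping is allowed only at Poisson times before $H$.
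Then $0<V^-\leq V_{G\cap P}$, and $V^-$ does not depend on $(\mu_0,\sigma_0)$.
Under either constraint, an investor who has not stopped before $H$ must wait at least until the next switch or the next arrival.
Stopping from then on contributes at most
\[
\epsilon:=\frac{x(\lambda_0+\eta)}{\lambda_0+\eta+r-\mu_0}.
\]
Hence $V_P(x)\leq V^-(x)+\epsilon$. Since $H=0$ when $\theta_0=0$, we also have $V_G(x)\leq(\lambda_0/\lambda)x+\epsilon$. Therefore
\[
Q(x)\geq\frac{V^-(x)}{V^-(x)+\epsilon}\cdot\frac{\lambda_1\widetilde v(x)}{\lambda_0x+\lambda\epsilon}.
\]
The number $\epsilon$ does not depend on $\sigma_0$ and tends to $0$ as $\mu_0\to-\infty$, which proves the claim.
\end{proof}

In this example the unconstrained investor profits from a brief volatile period before a collapse.
Either constraint alone removes that gain, so the second constraint has little left to take.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
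\section{Conclusions}
For a perpetual call on a geometric Brownian motion, we compared the joint effect of two stationary constraints with their separate effects.
If the constraints are independent of each other and of the cash flow, and one of them is a Poisson, regime or blackout constraint, then multiplying the two efficiencies never underestimates the joint efficiency.
For the constraints of \cite{AT24}, this bound is sharp and has no lower counterpart, and it breaks down once the regime affects the cash flow.

Two questions remain open. Lemma \ref{lem-delay} uses the regeneration of $B$, and we do not know whether (\ref{eq-product}) holds for two arbitrary independent constraints.
For $x>K$ we proved only the operator inequality (\ref{eq-main}), and we do not know whether $v_{A\cap B}\,v\leq v_A\,v_B$ holds there as well.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
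\end{document}
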